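# Co-Training of Linear Separators under Weak Dependence without Margin or Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mansour (2017) showed that linear separators can be co-trained in polynomial time under weak dependence if the data has an inverse-polynomial margin and is centered on the decision boundary. They asked whether either condition can be dropped. We remove the margin while keeping polynomial time. It is enough that, in one view, the boundary passes through a known point of inverse-polynomial halfspace depth, or through the center of mass with inverse-polynomial variance along its normal. We remove centering in time $\exp(\tilde O(\sqrt{\min\{d,1/\gamma\}}))$ for dimension $d$ and margin $\gamma$. For polynomially bounded integer features we remove both conditions in time $\exp(\tilde O(\sqrt d))$. When class probabilities may be inverse-polynomial, a statistical query lower bound matches these exponents up to logarithmic factors.

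**Keywords:** co-training, unsupervised learning, linear classifier, halfspace depth.

## 1. Introduction

In co-training (Blum and Mitchell, 1998), an example has two views, and either one determines its label. Correct classifiers for the two views must therefore agree, which can be checked on unlabeled data. If the views are not too strongly correlated, agreement and a rough balance condition identify the target up to sign (Abney, 2002; Balcan and Blum, 2010). The difficulty is to find such a pair of classifiers efficiently.

For linear separators this is possible when the views are independent given the label (Blum and Mitchell, 1998; Balcan and Blum, 2010). Blum and Mansour (2017) extended this to *weak dependence*, where only a $\lambda$ fraction of each class need have independent views. Their theorem is the closest earlier result, and we know of no published improvement. It requires an inverse-polynomial margin in both views. It also requires the separators to pass through the origin and the center of mass, possibly after a reweighting, to lie there. They posed the removal of the margin and of the centering condition as two open problems.

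In this work we address both problems, for every $\lambda>0$, with running time polynomial in $1/\lambda$. Each of the following conditions suffices, and each concerns just one view. The other view need only be linearly separable.

- **No margin, deep origin.** The boundary passes through the origin, and every closed halfspace containing the origin has probability at least $\tau$. The time is polynomial in $1/\tau$. This covers every centrally symmetric distribution, and it implies the theorem of Blum and Mansour.
- **No margin, centered mean.** The boundary passes through the center of mass, and the variance along its normal is inverse-polynomial. The time is polynomial. All but an inverse-polynomial fraction of the data may lie arbitrarily close to the boundary.
- **No margin and no centering.** The view has $d$ polynomially bounded integer features, and the weights and threshold are arbitrary. For balanced classes the time is $2^{O(\sqrt{d\log d})}$ times a polynomial. Guessing the labels of a training set would cost $2^{\Omega(d)}$.
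- **No centering.** The view has margin $\gamma$. The time is $\exp(\tilde O(\sqrt{\min\{d,1/\gamma\}}))$ times a polynomial.

Theorem 15 gives the precise statement. Theorem 17 shows that statistical query (SQ) algorithms cannot improve the last two exponents by more than logarithmic factors. It also shows that for such algorithms a centered mean alone, with no variance condition, does not give polynomial time.

Several ingredients come from earlier work. The bilinear relaxation, its use to cut out nearly pure regions, and the final agreement test are from Blum and Mansour (2017). Our routine for finding deep points is a constrained form of the random Tverberg partitions of Har-Peled and Zhou (2020, Lemma 3.6). Trading about $\sqrt d$ guessed examples against a sample of size $2^{\tilde O(\sqrt d)}$ follows Patel and Vempala (2026), who learn polyhedra with a margin; see Alman et al. (2026) for similar running times in supervised learning. In place of Patel and Vempala's volume argument, we count sets by their sums, as Chow (1961) did. We use Chebyshev polynomials as in Klivans and Servedio (2008), and we label the space one region at a time as in Blum et al. (1998).

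Two caveats apply to the lower bound. It uses a class of inverse-polynomial probability, so it does not show that our exponents are optimal for balanced classes. It also restricts only SQ algorithms, whereas ours inspects individual examples.

Section 2 sets up the model. Sections 3 and 4 describe the algorithm, Section 5 analyzes it, and Section 6 proves the lower bound.

## 2. Model

Examples $x=(x_1,x_2)\in X_1\times X_2=\mathbb R^{d_1}\times\mathbb R^{d_2}$ come from an unknown distribution $D$ and have hidden labels $y=f(x)\in\{+1,-1\}$. Label $y$ has probability $\alpha_y\ge\alpha$, where $0<\alpha\le 1/2$. We write $D_y$ for $D$ conditioned on label $y$, and $D_{y,i}$ for its marginal on view $i$. Let $\mu_y=\alpha_yD_{y,2}$, so that $\mu=\mu_{+1}+\mu_{-1}$ is the distribution of $x_2$.

A pair $(h_1,h_2)$ is *$\epsilon$-accurate* if both $h_i(x_i)$ have error at most $\epsilon$ with respect to $f$, or both do with respect to $-f$. The learner must find such a pair from unlabeled examples. One labeled example then gives the right sign with probability at least $1-\epsilon$.

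The learner is given the numerical bounds in our assumptions. For running times, coordinates are rationals of at most $b$ bits. Our sample sizes do not depend on $b$, and the correctness proofs also apply to real inputs with exact arithmetic.

### 2.1. Assumptions about the target function

**Assumption 1** *There are affine functions $\ell_i(x_i)=w_i^\top x_i+c_i$ such that $y\ell_i(x_i)>0$ almost surely, for $i=1,2$.*

View $i$ is *normalized* if $\|w_i\|\le1$ and $\|x_i\|\le1$ almost surely. It has *margin* $\gamma\in(0,1]$ if it is normalized and $y\ell_i(x_i)\ge\gamma$ almost surely. Neither property is assumed unless stated.

### 2.2. Assumptions about the distribution

**Assumption 2** *There are unknown probability distributions $P_{+1},P_{-1}$ on $X_1$ such that $D_y\ge\lambda\,P_y\times D_{y,2}$ as measures, for both $y$.*

Ordinary $\lambda$-weak dependence is the case $P_y=D_{y,1}$, in which the two views are interchangeable. Blum and Mansour also allow weak dependence to hold only on a set $X_1'$ of probability at least $\eta$ in each class. As in their proofs, we read this as an inequality of measures on $X_1'\times X_2$. It gives Assumption 2 with parameter $\lambda\eta$, where $P_y$ is $D_{y,1}$ conditioned on $X_1'$.

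Assumption 2 implies
$$D\ \ge\ \lambda\sum_y P_y\times\mu_y. \tag{1}$$
In particular, the distribution of $x_1$ dominates $\lambda\alpha P_y$. Let $P=\frac12(P_{+1}+P_{-1})$.

A *halfspace* is a set $\{u>0\}$ or $\{u\ge0\}$ with $u$ affine, possibly constant.

**Definition 3** *A point has depth at least $\tau$ for a distribution $\nu$ if every closed halfspace containing it has $\nu$-mass at least $\tau$. A closed polyhedron is $\theta$-heavy for $\nu$ if every halfspace containing it has $\nu$-mass at least $\theta$.*

The whole space is $1$-heavy for every distribution.

**Definition 4** *A $\tau$-anchor in view $i$ is a pair $p,q\in X_i$ such that either $\ell_i(p)\ell_i(q)<0$ or $\ell_i(p)=\ell_i(q)=0$, and both points have depth at least $\tau$. Depth refers to $P$ if $i=1$ and to $\mu$ if $i=2$.*

### 2.3. Notation

We use two standard facts about a class of sets of VC dimension at most $h$.

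- With probability at least $1-\delta$, a sample of size $VC(h,\epsilon,\delta)=O(\epsilon^{-1}(h\log(2/\epsilon)+\log(1/\delta)))$ meets every set in the class of mass at least $\epsilon$ (Blumer et al., 1989).
- With probability at least $3/4$, a sample of size $O(h\epsilon^{-2}\log(2h/\epsilon))$ estimates the masses of all sets in the class to within $\epsilon$ (Vapnik and Chervonenkis, 1971).

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, and homogeneous ones have VC dimension $d$.

For a $(d_1+1)\times(d_2+1)$ matrix $M$, write $M(a,z)=(a,1)^\top M(z,1)$. Let $W$ be the matrix with $W(a,z)=\ell_1(a)\ell_2(z)$. To *separate* a finite set $U$ from a finite set $V$ is to find, by linear programming, an affine $u$ with $u\ge1$ on $U$ and $u\le-1$ on $V$. We write $\log$ for $\log_2$.

## 3. Algorithm: overview

The form $W$ is positive on almost every example. By (1), any $M$ that is positive on a large sample is positive on nearly all of $P_y\times\mu_y$, for both $y$. So for $a\sim P_{-y}$, the region $\{z:M(a,z)\le0\}$ typically has almost no mass of label $-y$. The trouble is that it may be empty, as it is for $M\equiv1$. Blum and Mansour bound its mass by an averaging argument, which is where they need both margin and centering.

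We use depth instead. A closed halfspace containing a deep point has large mass, regardless of scale. Given an anchor in view 2, we look for *two* matrices, both positive on the sample, with
$$M(\cdot,p)+M'(\cdot,q)\equiv0 .$$
This constraint is linear, and suitable positive multiples of $W$ satisfy it. For every $a$, one of the two regions now contains a deep point. This yields a nearly pure region for each label. The first views of the examples falling in these regions form two correctly labeled sets, which we call *seeds*.

The seeds represent only $P_{+1}$ and $P_{-1}$, so we cannot simply train on them. We use them to label the second view region by region. We take a deep point $q$ of the unlabeled part, guess its label $y$, and require $M(a,q)\le0$ for every $a$ in the seed of label $-y$. A random $a$ then has a noticeable chance of giving a large, nearly pure region. The seeds also let us test a proposed region, so unsuccessful guesses do little harm. This stage needs neither margin nor centering.

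It remains to find an anchor. If the origin is deep and on the boundary, we take $p=q=0$. Otherwise we produce heavy polytopes on opposite sides of the boundary and find a deep point in each.

## 4. Algorithm

The algorithm runs $N$ independent trials, with $N$ fixed in Section 5.7. An infeasible linear program ends the current trial, except inside `GetLabeler`, where it ends only the current round. Every draw uses fresh examples.

```
REPEAT N times
    (p, q)      ← GetAnchor
    𝓜           ← GetMatrices
    (S₊₁, S₋₁)  ← GetSeeds(𝓜, p, q)
    g           ← GetLabeler(𝓜, S₊₁, S₋₁)
    (h₁, h₂)    ← GetHypo(g)
    IF verify(h₁, h₂) THEN RETURN (h₁, h₂)
```

We may assume $\epsilon\le\alpha/4$. Let $\tau$ be the intended depth of the anchor, and let $c_0$ be a large absolute constant. Set
$$s(\theta)=\lceil c_0(d_2/\theta)^3\rceil,\qquad \sigma=\frac1{2s(1)},\qquad \epsilon_2=\frac{\lambda\epsilon}8,$$
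$$m_4=VC(d_1+d_2,\epsilon_2,\tfrac18),\qquad \epsilon_1=\frac1{4m_4},\qquad t=\Big\lceil\frac{64}{\sigma\lambda\alpha}\ln\frac8{\epsilon_1}\Big\rceil,$$
$$m_3=VC\Big(d_1+1,\frac{\lambda\epsilon_1}{4t},\frac1{4t}\Big),\qquad m_2=VC\Big(d_1+1,\frac{\lambda\alpha\tau}4,\frac14\Big),$$
$$\xi=\min\Big\{\frac{\alpha\tau}{32m_2},\frac1{8m_3}\Big\},\qquad m_1=VC\big((d_1+1)(d_2+1),\lambda\xi,\tfrac12\big).$$

The function `GetMatrices` records the linear constraints shared by the later searches for a matrix.

```
Function GetMatrices
    Draw m₁ examples.
    RETURN 𝓜 = {M : M(x₁, x₂) ≥ 1 on each of them}.
```

The function `GetSeeds` is written for an anchor in view 2. For an anchor in view 1, the constraint is $M(p,\cdot)+M'(q,\cdot)\equiv0$ and nothing else changes.

```
Function GetSeeds(𝓜, p, q)
    Find M, M′ ∈ 𝓜 with M(·, p) + M′(·, q) ≡ 0.
    FOR y ∈ {+1, −1}
        Draw an example and let a be its first view.
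        C_a ← {z : M(a, z) ≤ 0 or M′(a, z) ≤ 0}
        Draw m₂ examples; S_y ← {x₁ : x₂ ∈ C_a}.
    RETURN (S₊₁, S₋₁).
```

The subroutine `deep_point` takes sample access to a distribution $\nu$ on $X_2$ and a polyhedron $K$. It solves one linear program, with the convex coefficients as variables.

```
Function deep_point(ν, K, θ)
    s ← s(θ). Draw s² groups G_j, each of s points from ν.
    RETURN a point of K that lies in conv(G_j) for every j.
```

The function `GetLabeler` builds a decision list $g$ on $X_2$. The set $R$ is the part that is still unlabeled.

```
Function GetLabeler(𝓜, S₊₁, S₋₁)
    R ← X₂
    REPEAT t times
     1. Draw ⌈4 s(1)³/ε₁⌉ examples. Keep the first s(1)³ second
        views that lie in R. End the round if there are fewer.
     2. With these points, q ← deep_point(μ given R, X₂, 1).
     3. Choose y ∈ {+1, −1} uniformly.
        Find M ∈ 𝓜 with M(a, q) ≤ 0 for all a ∈ S_{−y}.
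     4. Draw an example and let a be its first view.
        C ← {z ∈ R : M(a, z) ≤ 0}
     5. Draw m₃ examples; U ← {x₁ : x₂ ∈ C}.
        IF U can be separated from S_{−y}
        THEN set g = y on C, and R ← R \ C.
    Set g = +1 on R. RETURN g.
```

The last two functions turn $g$ into linear separators and test the result.

```
Function GetHypo(g)
    Draw m₄ examples and label each by g(x₂).
    In each view, separate the positives from the negatives.
    RETURN the two linear separators.

Function verify(h₁, h₂)
    From O(log(N/δ)/ε₂²) examples, estimate
        Pr[h₁ ≠ h₂], Pr[h₂ = +1] and Pr[h₂ = −1].
    RETURN TRUE iff the first is ≤ 3ε₂ and the others are ≥ α/2.
```

Only `GetAnchor` depends on which geometric condition is assumed. Its variants are given with their analysis in Section 5.6.

## 5. Analysis

Assumptions 1 and 2 hold throughout this section.

### 5.1. Analysis of `GetMatrices`

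**Definition 5** *The set $\mathcal M$ is good if it contains all sufficiently large multiples of $W$, and $(P_y\times\mu_y)[M\le0]\le\xi$ for every $M\in\mathcal M$ and both $y$.*

**Lemma 6** *The set $\mathcal M$ is good with probability at least $1/2$.*

**Proof** Almost surely $W$ is positive on the finite sample, which gives the first property. The sets $\{M\le0\}$ are homogeneous halfspaces in the vector $(x_1,1)\otimes(x_2,1)$. With probability at least $1/2$, the sample meets all those of $D$-mass at least $\lambda\xi$. Then $D[M\le0]<\lambda\xi$ for all $M\in\mathcal M$, and (1) gives the second property. ■

Since this bound holds for all of $\mathcal M$ at once, later steps may choose matrices adaptively.

### 5.2. Analysis of `GetSeeds`

**Definition 7** *Finite sets $S_{+1},S_{-1}\subseteq X_1$ are seeds if, for both $y$, we have $y\ell_1>0$ on $S_y$, and every halfspace containing $S_y$ has $P_y$-mass greater than $1/2$.*

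**Lemma 8** *If $\mathcal M$ is good and $(p,q)$ is a $\tau$-anchor, then `GetSeeds` returns seeds with probability at least $(\lambda\alpha^2\tau/8)^2$.*

**Proof** If the anchor is in view $i$, there are $\beta,\beta'>0$ with $\beta\ell_i(p)+\beta'\ell_i(q)=0$. A large multiple of $(\beta W,\beta'W)$ is then feasible. Fix the solution $(M,M')$ that is found. Since $\mathcal M$ is good,
$$E_{a\sim P_y}\,\mu_y(C_a)\le2\xi\quad\text{for both }y. \tag{2}$$
Fix $y$. We claim that
$$E_{a\sim P_{-y}}\,\mu_y(C_a)\ge\alpha\tau. \tag{3}$$

Suppose the anchor is in view 2. For every $a$, either $M(a,p)\le0$ or $M'(a,q)\le0$. Thus $C_a$ includes a closed halfspace containing $p$ or $q$, and $\mu(C_a)\ge\tau$. By (2) for $-y$, the expectation in (3) is at least $\tau-2\xi\ge\alpha\tau$.

Suppose the anchor is in view 1. For every $z\in X_2$, the same reasoning gives $P\{a:z\in C_a\}\ge\tau$. Integrating against $\mu_y$,
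$$E_{a\sim P_y}\,\mu_y(C_a)+E_{a\sim P_{-y}}\,\mu_y(C_a)\ge2\alpha\tau,$$
and (3) again follows from (2).

Let $a\sim P_{-y}$. By (3) and $\mu_y(C_a)\le1$, we have $\mu_y(C_a)\ge\alpha\tau/2$ with probability at least $\alpha\tau/2$. By (2) and Markov's inequality, $\mu_{-y}(C_a)>8\xi/(\alpha\tau)$ with probability at most $\alpha\tau/4$. The distribution from which the algorithm draws $a$ dominates $\lambda\alpha P_{-y}$. So with probability at least $\lambda\alpha^2\tau/4$, its point satisfies
$$\mu_y(C_a)\ge\frac{\alpha\tau}2,\qquad \mu_{-y}(C_a)\le\frac{8\xi}{\alpha\tau}\le\frac1{4m_2}.$$

Fix such an $a$. With probability at least $3/4$, all of $S_y$ has label $y$. By (1), every halfspace $H$ with $P_y(H)\ge1/2$ satisfies $D(H\times C_a)\ge\lambda\alpha\tau/4$. The sets $H\times C_a$ have VC dimension at most $d_1+1$. So with probability at least $3/4$, the set $S_y$ meets every such $H$. Taking complements gives the second property of a seed.

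Each label thus succeeds with probability at least $\lambda\alpha^2\tau/8$, and the two labels use independent draws. ■

### 5.3. Analysis of `deep_point`

**Lemma 9** *Let $K$ be $\theta$-heavy for $\nu$, with $0<\theta\le1$. With probability at least $1/2$, `deep_point` returns a point of $K$ of depth at least $1/(2s(\theta))$ for $\nu$.*

**Proof** Write $d=d_2$ and $s=s(\theta)$. For $c_0$ large, $s\ge VC(d+1,\theta/(d+1),1/(4s^2))$, and $s^3$ points suffice to estimate all halfspaces to within $1/(2s)$. So with probability at least $1/2$, both of the following hold:

1. Every group meets every halfspace of mass at least $\theta/(d+1)$.
2. The pooled sample estimates the mass of every halfspace to within $1/(2s)$.

Write each $\operatorname{conv}(G_j)$ as an intersection of finitely many closed halfspaces, and let $\mathcal H$ collect all of them. By the first event, each has mass greater than $1-\theta/(d+1)$. The intersection $I$ of at most $d+1$ of them therefore has mass greater than $1-\theta$.

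If $I$ missed $K$, these two polyhedra could be strictly separated. That would give a halfspace of mass less than $\theta$ containing $K$, which is impossible. Helly's theorem, applied to the sets $K\cap H$ for $H\in\mathcal H$, now shows that the linear program is feasible.

A closed halfspace containing the returned point contains a point of each group. Its empirical mass is at least $1/s$, so its true mass is at least $1/(2s)$. ■

### 5.4. Analysis of `GetLabeler`

**Lemma 10** *If $\mathcal M$ is good and $S_{+1},S_{-1}$ are seeds, then $\Pr_D[g(x_2)\ne f(x)]\le\epsilon_1$ with probability at least $1/2$.*

**Proof** We first bound the error on accepted regions. In each round, $C$ is fixed before the sample of step 5 is drawn. With probability at least $3/4$, in every round that reaches step 5, this sample meets all sets $H\times C$ of $D$-mass at least $\lambda\epsilon_1/(4t)$, where $H$ ranges over halfspaces.

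Assume this event. Suppose $C$ is accepted with label $y$ and separator $u$. The halfspace $H=\{u<0\}$ contains $S_{-y}$, so $P_{-y}(H)>1/2$. The sample misses $H\times C$. Hence
$$\frac\lambda2\,\mu_{-y}(C)\le D(H\times C)<\frac{\lambda\epsilon_1}{4t}.$$
Summing over the rounds, the accepted regions contribute error at most $\epsilon_1/2$.

We next bound the mass left in $R$. Condition on the past, and consider a round that starts with $\mu(R)\ge\epsilon_1/2$. Each probability below is conditional on the success of the preceding steps.

1. The expected number of draws needed is at most $2s(1)^3/\epsilon_1$. So step 1 succeeds with probability at least $1/2$. The points kept are then independent draws from $\mu$ conditioned on $R$.
2. By Lemma 9, with probability at least $1/2$ the point $q$ has depth at least $\sigma$ for this distribution.
3. With probability at least $1/2$ we have $y\ell_2(q)\ge0$. Then $W(a,q)\le0$ for all $a\in S_{-y}$, so the program is feasible. Fix its solution $M$.
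4. The halfspace $\{a:M(a,q)\le0\}$ contains $S_{-y}$, so its $P_{-y}$-mass exceeds $1/2$. For each $a$ in it, the depth of $q$ gives $\mu(C)\ge\sigma\mu(R)$. Since $\mathcal M$ is good, the points $a$ with $\mu_{-y}(C)>4\xi$ have $P_{-y}$-mass at most $1/4$. So with probability at least $\lambda\alpha/4$, both $\mu(C)\ge\sigma\mu(R)$ and $\mu_{-y}(C)\le4\xi$.
5. Since $4\xi m_3\le1/2$, all of $U$ has label $y$ with probability at least $1/2$. A multiple of $y\ell_1$ then separates $U$ from $S_{-y}$.

Thus the round removes at least a $\sigma$ fraction of $\mu(R)$ with probability at least $\lambda\alpha/64$. The expectation of $\mu(R)\mathbf 1[\mu(R)\ge\epsilon_1/2]$ therefore shrinks by a factor $1-\sigma\lambda\alpha/64$ in each round. After $t$ rounds it is at most $\epsilon_1/8$. By Markov's inequality, the final $R$ has mass below $\epsilon_1/2$ with probability at least $3/4$. A union bound completes the proof. ■

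### 5.5. Analysis of `GetHypo` and `verify`

**Lemma 11** *If $g$ has error at most $\epsilon_1$, then with probability at least $1/2$, `GetHypo` returns two separators of error at most $\epsilon_2$ each.*

**Proof** All $m_4$ labels are correct with probability at least $3/4$. In each view, except with probability $1/8$, every separator consistent with the true labels has error at most $\epsilon_2$. ■

The second part of the next lemma is Lemma 13 of Blum and Mansour (2017), adapted to Assumption 2. It goes back to Balcan and Blum (2010).

**Lemma 12** *Suppose the estimates in `verify` are correct to within $\epsilon_2$. If $h_1$ and $h_2$ have error at most $\epsilon_2$, they are accepted. Conversely, every accepted pair is $\epsilon$-accurate.*

**Proof** In the first case the true disagreement is at most $2\epsilon_2$, so its estimate is at most $3\epsilon_2$. The other two estimates are at least $\alpha-2\epsilon_2\ge\alpha/2$.

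For an accepted pair, (1) gives
$$\frac{\lambda\epsilon}2=4\epsilon_2\ \ge\ \Pr[h_1\ne h_2]\ \ge\ \lambda\sum_{y,y'}P_y[h_1=-y']\,\mu_y[h_2=y']\ \ge\ \lambda\sum_y\min_{y'}\mu_y[h_2=y'].$$
So $h_2$ is within $\epsilon/2$ of a function that is constant on each class, namely one of $f,-f,+1,-1$. The last two are excluded, because $h_2$ takes each value with probability at least $\alpha/2-\epsilon_2>\epsilon/2$. Finally, $h_1$ is within $\epsilon/2$ of $h_2$. ■

### 5.6. Analysis of `GetAnchor`

This subsection concerns only view 2, so we write $d,x,w,\ell$ for $d_2,x_2,w_2,\ell_2$. Both variants produce polytopes $K_+,K_-$ and return the outputs of `deep_point`$(\mu,K_\pm,\theta)$. Suppose the polytopes are $\theta$-heavy and lie strictly on opposite sides of the boundary. Then by Lemma 9 the result is a $1/(2s(\theta))$-anchor with probability at least $1/4$.

**Lemma 13** *Suppose view 2 is normalized, $E[\ell(x)]=0$ and $E[\ell(x)^2]\ge\gamma^2$. There is a procedure running in time $\operatorname{poly}(d,1/\gamma,b)$ that returns a $1/\operatorname{poly}(d,1/\gamma)$-anchor with probability at least $1/(8d)$.*

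**Proof** Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu$, and let $r=\gamma^2/(8d)$. Choose a coordinate $j$ uniformly, and put $z_\pm=\bar x\pm\Sigma e_j/2$. From the empirical moments of $\operatorname{poly}(d/r)$ examples, compute $\tilde z_\pm$ such that, with probability at least $1/2$, both satisfy $\|\tilde z_\pm-z_\pm\|_\infty\le r$. Take
$$K_\pm=\tilde z_\pm+[-2r,2r]^d,\qquad\theta=r/6.$$

We have $\ell(\bar x)=0$ and $\|\Sigma w\|\ge w^\top\Sigma w\ge\gamma^2$. So with probability at least $1/d$, the chosen $j$ satisfies $|w^\top\Sigma e_j|\ge\gamma^2/\sqrt d$. Assume this, and that the estimates are accurate. Then $\ell(z_+)=-\ell(z_-)$ has absolute value at least $4r\sqrt d$. Every point of $K_\pm$ is within distance $3r\sqrt d$ of $z_\pm$. Hence the two cubes lie strictly on opposite sides.

To see that they are heavy, let $\nu_\pm$ have density $1\pm e_j^\top(x-\bar x)/2$ with respect to $\mu$. This is a probability distribution on the unit ball with mean $z_\pm$, and $\nu_\pm\le2\mu$.

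Consider a halfspace that contains $K_\pm$ and is not the whole space, and let $v$ be its inner unit normal. It contains the ball of radius $r$ about $z_\pm$, and so contains $\{Z\ge-r\}$, where $Z=v^\top(x-z_\pm)$. Under $\nu_\pm$ we have $E[Z]=0$ and $Z\le2$. Thus $\nu_\pm[Z\ge-r]\ge r/(2+r)\ge r/3$, and the halfspace has $\mu$-mass at least $r/6$. ■

Without centering, we use the fact that a few random integer points can rarely be cut off by a halfspace of small mass.

**Lemma 14** *Suppose $x\in\{-B,\dots,B\}^d$ for an integer $B\ge1$, and let $Q=2^{\sqrt{d\log(2dB)\log(1/\alpha)}}$. There is a procedure running in time $\operatorname{poly}(Q,1/\alpha)$ that returns a $1/\operatorname{poly}(Q,1/\alpha)$-anchor with probability at least $(\alpha/(4Q))^2$.*

**Proof** Put $L=\log(2dB)$ and
$$k=\Big\lceil\sqrt{dL/\log(1/\alpha)}\Big\rceil,\qquad m=\big\lceil4k(2kB+1)^{d/k}\big\rceil,\qquad\theta=\frac\alpha{2m}.$$
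Let $K_+$ and $K_-$ each be the convex hull of $k$ independent draws from $\mu$. Since $k\le3dB$, we have $\log(2kB+1)=O(L)$. Therefore $m=Q^{O(1)}$. Also $\alpha^k\ge\alpha/Q$.

Fix $y$, and draw $k+m$ independent points from $D_{y,2}$. Call a set of $k$ indices *exposed* if some halfspace contains exactly the points with these indices. The linear part of that halfspace is strictly larger on these points than on the others. So the set is the unique $k$-set of indices maximizing the sum of that linear function. It follows that distinct exposed sets have distinct vector sums.

There are at most $(2kB+1)^d$ possible sums. By symmetry, the first $k$ indices are exposed with probability at most
$$(2kB+1)^d\Big/\binom{m+k}k\ \le\ (2kB+1)^d(k/m)^k\ \le\ \frac14 .$$

Suppose the first $k$ points lie in a halfspace of $D_{y,2}$-mass less than $1/(2m)$. Conditionally on these points, the other $m$ all avoid it with probability at least $1/2$, and then the first $k$ indices are exposed. So the supposition has probability at most $1/2$. Whenever it fails, the convex hull of the $k$ points is $\theta$-heavy for $\mu$, since $\mu\ge\alpha D_{y,2}$.

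With probability at least $\alpha^{2k}$, all points drawn for $K_+$ are positive and all those for $K_-$ are negative. Given this, both polytopes are heavy with probability at least $1/4$. The overall success probability is at least $\alpha^{2k}/16$. ■

### 5.7. Correctness and complexity

**Theorem 15** *Let Assumptions 1 and 2 hold, together with any one of the following conditions.*

*(a) For some view $i$, we have $\ell_i(0)=0$, and the origin has depth at least $\tau$ (for $P$ if $i=1$, for $\mu$ if $i=2$). Let $Q=1/\tau$.*

*(b) View 2 is normalized, $E[\ell_2(x_2)]=0$ and $E[\ell_2(x_2)^2]\ge\gamma^2$. Let $Q=1/\gamma$.*

*(c) View 2 takes values in $\{-B,\dots,B\}^{d_2}$. Let $\log Q=\sqrt{d_2\log(2d_2B)\log(1/\alpha)}$.*

*(d) View 2 has margin $\gamma$. Let $\log Q=\sqrt{\min\{d_2,1/\gamma\}}\,\log^2(d_2/(\alpha\gamma))$.*

*Then, from unlabeled examples alone, one can find an $\epsilon$-accurate pair of linear separators with probability at least $1-\delta$. The sample size is polynomial in $Q,d_1,d_2,1/\lambda,1/\alpha,1/\epsilon$ and $\log(1/\delta)$. The running time is polynomial in these quantities and $b$.*

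**Proof** In case (a), `GetAnchor` returns $(0,0)$. In cases (b) and (c), it runs the procedure of Lemma 13 or Lemma 14. In each case it returns a $\tau$-anchor with probability at least $\pi_0$, where $1/\tau$ and $1/\pi_0$ are polynomial in $Q,d_2,1/\alpha$.

By Lemmas 6, 8, 10 and 11, a trial produces two separators of error at most $\epsilon_2$ with probability at least
$$\pi=\frac{\pi_0}8\Big(\frac{\lambda\alpha^2\tau}8\Big)^2 .$$
Take $N=\lceil\pi^{-1}\ln(2/\delta)\rceil$. Except with probability $\delta/2$, one of $N$ trials produces such a pair. By Hoeffding's inequality, except with probability $\delta/2$, all estimates in `verify` are correct to within $\epsilon_2$. Lemma 12 now gives correctness.

All sample sizes and loop counts obey the stated bound. The coefficients of each linear program come from examples, empirical moments and outputs of `deep_point`. In particular, no computed coefficient passes from one round of `GetLabeler` to a linear program in another. So all bit lengths stay polynomial. This proves (a), (b) and (c).

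For (d) we transform the data. Applying a map to one view preserves Assumption 2, even if the map uses independent randomness. If Assumption 1 is also preserved, we may compute $g$ from transformed examples and run `GetHypo` and `verify` in the original coordinates. The output is then still a pair of linear separators on the original views.

If $d_2\le1/\gamma$, put $B=\lceil\sqrt{d_2}/\gamma\rceil$ and replace $x_2$ by an integer vector nearest to $Bx_2$. After dividing by $B$, each point has moved by at most $\gamma/2$. So Assumption 1 is preserved, and (c) gives the bound.

If $d_2>1/\gamma$, we reduce to (b). Let $Z=\ell_2(x_2)$. Both labels occur, so $|c_2|\le1$ and $|Z|\le2$. Let $A(z)=T_k(1+z)$, where $T_k$ is the Chebyshev polynomial of degree $k$. Then $|A|\le1$ on $[-2,0]$, $A$ increases from $1$ on $[0,\infty)$, and $A(\gamma)\ge\frac12(1+\sqrt{2\gamma})^k$.

Choose $k=O(\gamma^{-1/2}\log(1/(\alpha\gamma)))$ so that $\alpha\gamma A(\gamma)^2>2$. Splitting expectations by label gives
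$$E[ZA(Z)^2]>0>E[ZA(-Z)^2].$$
Hence, for some $\beta\in(0,1)$, the polynomial
$$F(z)=z\big(\beta A(z)^2+(1-\beta)A(-z)^2\big)$$
satisfies $E[F(Z)]=0$. It has the sign of $z$. One of $\beta,1-\beta$ is at least $1/2$, so $|F(Z)|\ge\gamma/2$ on one class, and $E[F(Z)^2]\ge\alpha\gamma^2/4$.

Replace $x_2$ by
$$\Phi(x_2)=\frac1{2k+1}\big(x_2,\ x_2^{\otimes2},\ \dots,\ x_2^{\otimes(2k+1)}\big),$$
which has norm at most $1$ and dimension $(2d_2)^{O(k)}$. The absolute coefficients of $T_k$ sum to $2^{O(k)}$. The same therefore holds for $F(Z)$ as a polynomial in $w_2^\top x_2$. So $F(Z)$ is an affine function of $\Phi(x_2)$ whose weight vector has norm $2^{O(k)}$.

After rescaling this function, (b) holds with parameter $\sqrt\alpha\,\gamma\,2^{-O(k)}$. The learner needs only $\Phi$, not $F$. Since $k\log(2d_2)=O(\log Q)$, the bound follows. ■

Part (a) contains Theorem 17 of Blum and Mansour (2017), including its localized, semi-homogeneous form. Their assumptions imply those of the next corollary, with $\lambda\eta$ in place of $\lambda$. The corollary needs no margin in view 2.

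**Corollary 16** *Let Assumptions 1 and 2 hold. Suppose view 1 has margin $\gamma$, $\ell_1(0)=0$, and some mixture $\bar P$ of $P_{+1}$ and $P_{-1}$ has mean zero. Then the conclusion of Theorem 15 holds with $Q=1/\gamma$.*

**Proof** Add to each first view an independent vector $\zeta$, uniform on $\{\pm(\gamma/2)e_j:j\le d_1\}$. This preserves both assumptions. For a unit vector $v$ and $a\sim\bar P$, let $Z=v^\top(a+\zeta)$. Then $E[Z]=0$ and $|Z|\le3/2$. By Jensen's inequality,
$$E|Z|\ge E|v^\top\zeta|\ge\gamma/(2d_1).$$
Thus $E[\max(Z,0)]\ge\gamma/(4d_1)$, and so $\Pr[Z>0]\ge\gamma/(6d_1)$. Since $\bar P\le2P$, the origin has depth at least $\gamma/(12d_1)$ for the perturbed $P$. Apply part (a) to the transformed data, as in the proof of (d). ■

## 6. Lower bound

An SQ algorithm (Kearns, 1998) submits functions $\phi:X_1\times X_2\to[-1,1]$ and receives $E_D[\phi]$ up to an adversarial additive error, called the tolerance. We also give it some random labeled examples in full. The proof uses the correlation method of Blum et al. (1994) and Feldman et al. (2017). The construction hides a direction, in the spirit of Diakonikolas et al. (2017).

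**Theorem 17** *Let $n$ be a sufficiently large even integer and $d=n^2$. There is a family of instances on $\{\pm1\}^d\times\{\pm1\}^d$ with homogeneous targets, $\frac1{400}$-weak dependence, $\alpha=1/(3n)$, and margin $2/d$ after normalization, for which the following holds.*

*Consider any algorithm that uses at most $n/100$ labeled examples and $2^{n/100}$ queries of tolerance $2^{-n/100}$. For some instance and some valid answers, it attains error below $1/(600n)$ with probability $2^{-\Omega(n)}$.*

*The same conclusion holds for a family with homogeneous targets, the same $\lambda$ and $\alpha$, and $b=\operatorname{poly}(n)$, in which both views have mean zero and margin $2^{-O(n)}$.*

**Proof** *Construction.* For an integer $j$, let $\psi(j)=\int_{-1/2}^{1/2}T_{|j|}(u)\,du$. Then $\psi(0)=1$, and $\psi$ vanishes on odd integers. For even $j\ge2$,
$$\psi(j)=\frac{\cos((j+1)\pi/3)}{j+1}-\frac{\cos((j-1)\pi/3)}{j-1}.$$
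So $\psi(2)=-5/6$, $\psi(4)=13/30$, and $|\psi(j)|\le12/35$ for $j\ge6$. Hence $\psi(j)\in[-5/6,13/30]$ for all $j\ne0$.

For $v,z\in\{\pm1\}^n$, let $\psi_v(z)=\psi(v^\top z/2)$ and $A_v=\{z:v^\top z=0\}$. Define
$$G_v(z,z')=\psi_v(z)\mathbf 1[z'\notin A_v],\qquad F_v(z,z')=1-G_v(z,z')-G_v(z',z).$$
The function $F_v$ equals $1$ if both points are in $A_v$, and equals $0$ if exactly one is. It lies in $[2/15,8/3]$ if neither is.

Let $U$ be uniform on pairs $(z,z')$. Let $D^v$ have density $F_v/Z$ with respect to $U$, where $Z=E_U[F_v]$. The two views are $zz^\top$ and $z'z'^\top$, and the label is positive on $A_v\times A_v$.

The target $2z_1^2-(v^\top z)^2$ is a homogeneous linear function of $zz^\top$ with coefficients $\pm1$. Its absolute value is at least $2$, so the normalized margin is at least $2/d$. The positive class is a product distribution. The negative class has a density, relative to the uniform product distribution on its support, whose values are within a factor $20$ of each other. If the maximum is $\Delta$, then $\Delta\le20$, and the density is at least $\Delta/20\ge\Delta^2/400$. Both marginal densities are at most $\Delta$, so weak dependence holds with $\lambda=1/400$.

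*Correlations.* Since $T_j(\cos\varphi)=\cos j\varphi$, the function $\psi_v(z)$ is an average of $\cos(\theta v^\top z)$ over $\theta\in[\pi/6,\pi/3]$. Put $\kappa=(3/4)^{n/4}$. For uniform $z$ we have $E[\cos(\theta v^\top z)]=\cos^n\theta$. Thus $|E[\psi_v]|\le\kappa^2$ and $|Z-1|\le2\kappa^2$. The uniform mass $\beta$ of $A_v$ is at least $1/\sqrt{2n}$ and tends to $0$. So $1/(3n)\le\alpha_{+1}<1/2$ for large $n$.

Let $v,v'$ have Hamming distance $h$. Then
$$2E[\cos(\theta v^\top z)\cos(\theta'v'^\top z)]=\prod_i\cos(\theta v_i+\theta'v_i')+\prod_i\cos(\theta v_i-\theta'v_i').$$
The two products contain $n-h$ and $h$ factors $\cos(\theta+\theta')$ respectively, and $|\cos(\theta+\theta')|\le1/2$. With inner products under $U$, it follows that
$$|\langle G_v,G_{v'}\rangle|\le|E[\psi_v\psi_{v'}]|\le\tfrac12\big(2^{-(n-h)}+2^{-h}\big).$$
Each row of the Gram matrix of the $G_v$ therefore has absolute sum at most $2^n(3/4)^n$. This also bounds its operator norm. So every query satisfies $E_v\langle\phi,G_v\rangle^2\le\kappa^4$ for uniform $v$.

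The same holds with the arguments of $G_v$ exchanged. By Markov's inequality, both inner products are at most $\kappa$ in absolute value for all but a $2\kappa^2$ fraction of $v$. For those $v$,
$$|E_{D^v}[\phi]-E_U[\phi]|\le(2\kappa+2\kappa^2)/Z\le3\kappa. \tag{4}$$

*A hypothesis fits at most two vectors.* Let $v'\ne\pm v$, and choose $i,j$ with $v_i=v_i'$ and $v_j=-v_j'$. At least half of the points $z\in A_v$ have $v_iz_i\ne v_jz_j$. Flipping $z_i$ and $z_j$ pairs up these points and changes $v'^\top z$. So at least a quarter of $A_v$ lies outside $A_{v'}$.

The set $(A_v\setminus A_{v'})^2$ thus has $U$-mass at least $\beta^2/16$. On it, $D^v$ and $D^{v'}$ both have density at least $1/8$, and their labels are opposite. The two errors of any hypothesis therefore sum to at least $1/(256n)$. Hence a hypothesis has error below $1/(512n)$ for at most two vectors $v$.

*The algorithm.* Choose $v$ uniformly, and let the oracle answer $E_U[\phi]$ whenever this is valid. Compare with a reference run in which every answer is $E_U[\phi]$ and the labeled examples come from $U$ with uniform labels. This run is independent of $v$.

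Call $v$ *exceptional* for given coins and examples if (4) fails for a query of the reference run, or if its output has error below $1/(512n)$ on $D^v$. The fraction of exceptional $v$ is at most $2^{n/100}\cdot2\kappa^2+2^{1-n}$. If $v$ is not exceptional, the real run on the same coins and examples coincides with the reference run, and fails.

Each real labeled example has density at most $6$ relative to a reference one. The success probability, averaged over $v$, is therefore at most
$$6^{n/100}\big(2^{1+n/100}\kappa^2+2^{1-n}\big)=2^{-\Omega(n)}.$$

*Centering.* Let $\bar x$ be the mean of a view, and $\bar x_+$ its mean on the positive class. In each positive example, replace each view independently, with probability $2^{-n}$, by
$$x^*=\bar x_+-2^n\bar x/\alpha_{+1}.$$
The mean becomes zero. The target has value $2$ at $\bar x_+$ and value at most $2\alpha_{+1}-2\alpha_{-1}<0$ at $\bar x$. So its value at $x^*$ exceeds $2$. The positive class is still a product distribution.

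The values of $\psi$ are rational, and $x^*$ has $\operatorname{poly}(n)$ bits and norm $2^{O(n)}$. Dividing all views by a common bound on their norms gives margin $2^{-O(n)}$. Apart from this scaling, the labeled distribution has moved by at most $2^{1-n}$ in total variation. Query values, errors and the distribution of the labeled sample all change by $O(n2^{-n})$, so the argument above still applies. ■

Take $n$ close to $\sqrt{\min\{d,1/\gamma\}}$ and pad with zeros. The first family then matches the exponents of Theorem 15(d), and of Theorem 15(c) for polynomial $B$, up to logarithmic factors. The second family shows that the factor $\operatorname{poly}(1/\gamma)$ in Theorem 15(b) cannot be replaced by $\gamma^{-o(1)}$ for SQ algorithms.

## 7. Open problems

Theorem 15(c) has the precision of the data in its exponent. We do not know whether time $\exp(\tilde O(\sqrt d))\operatorname{poly}(b)$ is possible under Assumptions 1 and 2 alone. Our bounds also leave open the exact complexity of uncentered co-training when both classes have constant probability.
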